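\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newenvironment{proof}{\par\noindent{\bf Proof:} }{\hfill$\Box$\par\medskip}

\begin{document}

\title{Sequential Majority Voting with Incomplete Preferences and an
Uncertain Agenda: The Complexity for Every Odd Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In sequential majority voting, candidates are eliminated by pairwise
majority votes arranged in a tree, the agenda. Pini, Rossi, Venable and
Walsh proved that, with arbitrarily many weighted agents, it is NP-complete
to decide whether a candidate wins for some completion of the preferences and
some agenda. They left open the complexity of deciding whether every
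completion has a winning agenda, both for arbitrary and for balanced agendas.
We show that, when the number of candidates is unbounded, their problem is
NP-complete for three unweighted agents, only one of whom has incomplete
preferences. We also solve the two open problems: the first is coNP-complete
and the second is $\Pi_2^p$-complete, already for three unweighted agents.
Deciding whether a winning balanced agenda exists is NP-complete even for
three complete votes. More generally, we classify these problems for every
fixed odd number of unweighted agents and every bound on the number of
incomplete votes. One nontrivial case is tractable: the first open problem is
polynomial for three agents and one incomplete vote.
\end{abstract}

\section{Introduction}

A group of agents can choose among several options by comparing two at a time
and discarding the loser of each majority vote. The result depends on the
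agents' preferences and on the agenda, which says which comparisons are made.
Often neither is fully known. A candidate is a \emph{weak possible winner}
(WP) if some completion of the preferences has an agenda in which it wins,
and a \emph{strong possible winner} (SP) if every completion has one.
Allowing only balanced agendas gives the \emph{fair} versions, FWP and FSP.

Pini, Rossi, Venable and Walsh \cite{prvw} studied these notions. Their main
theorem is that recognizing weak possible winners, fair or not, is
NP-complete for weighted profiles with three or more candidates. The
reduction is from number partitioning, so it needs many agents, many
incomplete votes, and exponentially large weights. They left the complexity
of SP and FSP open. Later, Aziz et al.\ \cite{fixing} proved that finding a
winning balanced agenda is NP-hard even for a complete majority graph.
Representing an arbitrary majority graph, however, takes an unbounded number
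of agents.

In this paper we show that neither weights nor a large electorate is needed
for hardness, provided that the number of candidates may grow. This proviso
is unavoidable, since with fixed numbers of agents and candidates there are
only constantly many completions and agendas. Table~\ref{tab} gives the
complexity of the four problems for every odd number $n$ of unweighted agents
and every bound $u$ on the number of incomplete votes.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccc}
 & WP & SP & FWP & FSP\\ \hline
$n=1$ & P & P & P & P\\
$n\ge3$, $u=0$ & P & P & NP-c & NP-c\\
$n=3$, $u=1$ & NP-c & P & NP-c & $\Pi_2^p$-c\\
$n=3$, $u\ge2$, or $n\ge5$, $u\ge1$ & NP-c & coNP-c & NP-c & $\Pi_2^p$-c
\end{tabular}
\caption{Recognizing winners for a fixed odd number $n$ of unweighted agents,
at most $u$ incomplete votes, and an unbounded number of candidates (``-c''
means complete). The polynomial entries in the first two rows are immediate
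or known.}
\label{tab}
\end{table}

These results answer both open questions, and they strengthen the theorem of
Aziz et al.\ to majority graphs induced by three agents. We also return to
the weighted setting of \cite{prvw}. There, SP is polynomial with at most four
candidates and coNP-complete with five or more.

\section{Background}

\paragraph{Preferences and profiles.}
Let $\Omega$ be a set of $m$ candidates. A \emph{vote} is a strict partial
order on $\Omega$, where $v>w$ means that $v$ is preferred to $w$. It is
\emph{complete} if it is a total order. A \emph{profile} $P$ gives a vote and
a positive integer weight to each agent. Weights are written in binary and,
as in \cite{prvw}, have an odd sum. A \emph{completion} of $P$ extends every
vote to a total order. An \emph{$(n,u)$-profile} has $n$ agents of weight $1$
and at most $u$ incomplete votes. When a set occurs in a displayed vote, its
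members are listed consecutively, in an arbitrary fixed order unless we
specify one.

\begin{example}\label{ex}
Suppose that an agent declares only $A>C$ and $B>D$. The completion
$A>C>B>D$ has $C>B$, and the completion $B>D>A>C$ has $D>A$. No completion
has both, as this would close a cycle. Thus undeclared comparisons can
constrain each other even when they share no candidate.
\end{example}

\paragraph{Majority graphs.}
The graph $M(P)$ has an edge $v\to w$ if agents with more than half of the
total weight declare $v>w$. We then say that $v$ \emph{beats} $w$. A nonempty
set $S\subseteq\Omega$ is \emph{dominant} if each of its members beats each
candidate outside it.

\paragraph{Sequential majority voting.}
An \emph{agenda} is a rooted tree whose leaves are the candidates and whose
internal nodes have two children each. Given a complete profile, each
internal node receives the majority winner between its two children, and the
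candidate at the root wins. The agenda is \emph{balanced} if leaf depths
differ by at most one. For $m=2^h$ this forces all leaves to have depth $h$.

\begin{definition}[\cite{prvw}]
A candidate $A$ is in $WP(P)$ if some completion of $P$ has an agenda in
which $A$ wins. It is in $SP(P)$ if every completion has such an agenda. The
sets $FWP(P)$ and $FSP(P)$ are defined likewise with balanced agendas only.
\end{definition}

We write WP, SP, FWP and FSP for the problems of deciding, given $P$ and $A$,
whether $A$ is in these sets.

\paragraph{Winners from complete profiles.}
The \emph{binomial tree} $B_h$ has the subsets of $\{0,\dots,h-1\}$ as nodes.
Its root is $\emptyset$, and the parent of $v\neq\emptyset$ is
$v\setminus\{\min v\}$. Edges point away from the root. The \emph{rank} of a
node is its number of children. So $v\ne\emptyset$ has depth $|v|$ and rank
$\min v$, and the children of a node of rank $r$ have ranks $0,\dots,r-1$.
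We use two known characterizations.

\begin{lemma}\label{char}
Let $P$ be a complete profile and $A$ a candidate.
\begin{enumerate}
\item $A$ wins in some agenda iff $M(P)$ has a path from $A$ to every
candidate, or equivalently iff $A$ is in every dominant set
\cite{miller,lang07}.
\item If $m=2^h$, then $A$ wins in some balanced agenda iff $M(P)$ contains a
spanning copy of $B_h$ rooted at $A$ \cite{lang07,vw}.
\end{enumerate}
\end{lemma}

For arbitrary weighted profiles, WP and FWP are in NP and FSP is in $\Pi_2^p$
by definition, and SP is in coNP by Lemma~\ref{char}. In the completeness
results below we therefore prove only hardness.

\section{Agents and weights}

Results for a small electorate carry over to larger ones. Call an agent a
\emph{dictator} if it has more than half of the weight. Call it
\emph{pivotal} if adding it turns some minority set of agents into a
majority. There is always a pivotal agent.

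\begin{lemma}\label{pad}
\begin{enumerate}
\item For each of the four problems, hardness for $(n,u)$-profiles implies
hardness for $(n',u')$-profiles whenever $n'\ge n$ is odd and $u'\ge u$.
\item Fix weights with no dictator, and a pivotal agent $a$. Hardness for
$(3,1)$-profiles implies hardness for these weights when all votes except
that of $a$ are complete. Hardness for $(3,0)$-profiles implies hardness for
these weights when all votes are complete.
\item If there is a dictator, all four problems are polynomial.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item, adding a total order and its reverse changes no majority
comparison in any completion.

For the second, let $J$ be a minority such that $J\cup\{a\}$ is a majority,
and let $J'$ contain the remaining agents. Any two of $J$, $J'$ and $\{a\}$
form a majority. Give one complete vote to all of $J$, the other to all of
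$J'$, and the third vote to $a$.

For the third, the dictator's first choice wins in every agenda. Hence
$WP(P)=FWP(P)$ is the set of maximal elements of the dictator's vote. The set
$SP(P)=FSP(P)$ is the same if there is just one maximal element, and is empty
otherwise.
\end{proof}

\section{Complexity of determining winners}

Our first two reductions are from monotone 3SAT, which is NP-complete
\cite{gj}. Each clause has three occurrences of literals, possibly with
repetitions, and these are all positive or all negative. We may assume that
both kinds of clause are present. Let $X$ be the set of positive occurrences
and $Y$ the set of negative ones. We call $x\in X$ and $y\in Y$
\emph{complementary} if they have the same variable.

\subsection{Weak possible winners}

\begin{theorem}\label{wp}
WP is NP-complete for $(3,1)$-profiles, even if the incomplete vote has no
chain of three candidates.
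\end{theorem}

\begin{proof}
List the clauses as $C_1,\dots,C_k$, with the positive ones first. The
candidates are the occurrences and $s_0,\dots,s_k,z$, with $A=s_0$. Arrange
them in layers $V_{2j}=\{s_j\}$, $V_{2j-1}=C_j$ and $V_{2k+1}=\{z\}$. The
complete votes are
\begin{align*}
a_1:&\quad (V_{2k}>V_{2k+1})>\dots>(V_2>V_3)>(V_0>V_1),\\
a_2:&\quad V_{2k+1}>(V_{2k-1}>V_{2k})>\dots>(V_1>V_2)>V_0,
\end{align*}
where $a_1$ and $a_2$ order each layer in opposite ways. Agent $a_3$ declares
$y>x$ for all complementary $x\in X$ and $y\in Y$, and nothing else.

If the layers of two candidates differ by at least two, both $a_1$ and $a_2$
prefer the candidate in the layer of larger index. Otherwise they disagree,
and $a_3$ decides the comparison.

Suppose that the formula is satisfiable, and choose a true occurrence $c_j$
in each $C_j$. No two chosen occurrences are complementary, so we can complete
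$a_3$ as
\[
(\text{unchosen part of }Y)>s_0>c_1>s_1>\dots>c_k>s_k>z>
(\text{unchosen part of }X).
\]
The middle segment is a path in the majority graph, and $z$ beats every
occurrence. Thus $A$ reaches every candidate.

Conversely, suppose that some completion has a simple path from $A$ to $z$.
Each edge raises the layer index by at most one. If an edge of the path went
from $V_i$ to a layer of index at most $i-2$, the path would visit the
singleton layer $V_{2\lfloor i/2\rfloor}$ both before and after this edge.
This is impossible, so $a_3$ decides every edge of the path, and the path
descends in the completed vote of $a_3$. The path meets every layer. If $c_j$
is its first member in $C_j$, then $a_3$ has $c_1>\dots>c_k$. Since positive
clauses come first, a complementary pair among the $c_j$ would contradict a
declaration of $a_3$. So all the $c_j$ can be made true together.
\end{proof}

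\subsection{Strong possible winners}

By Lemma~\ref{char}, $A\notin SP(P)$ iff some completion has a dominant set
that omits $A$. The next theorem shows that such a set is hard to find.

\begin{theorem}\label{sp}
SP is coNP-complete for $(3,2)$-profiles and for $(5,1)$-profiles.
\end{theorem}

\begin{proof}
Give each occurrence $o$ a \emph{partner} $\hat o$, and let $\hat X$ and
$\hat Y$ be the sets of partners of $X$ and $Y$. Let $\sigma$ permute the three
occurrences of each clause cyclically. The candidates are $A,b,c,d$ and the
members of $K=X\cup Y\cup\hat X\cup\hat Y$. Define partial orders on $K$ as
the transitive closures of the following comparisons, for $x\in X$ and
$y\in Y$:
\begin{align*}
Q_1:&\quad \widehat{\sigma(y)}>y,\qquad x>\widehat{\sigma(x)},\qquad
y>x\ \text{ if $x$ and $y$ are complementary};\\
Q_2:&\quad \hat y>y,\qquad x>\hat x.
\end{align*}
There are no cycles, since every comparison goes forward in the list
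$\hat Y,Y,X,\hat X$. The $(3,2)$-profile $P_3$ is
\begin{align*}
a_1:&\quad c>b>(K\text{ ordered by }Q_1)>d>A,\\
a_2:&\quad d>c>(K\text{ ordered by }Q_2)>A>b,\\
a_3:&\quad \hat X>d>c>Y>X>A>b>\hat Y.
\end{align*}
The $(5,1)$-profile $P_5$ consists of $a_1$, two completions of $a_2$, and two
versions of $a_3$. The completions of $a_2$ keep each pair $\{o,\hat o\}$
consecutive and list these pairs in opposite orders. The versions of $a_3$ are
$a_3$ itself and $a_3$ with the entire segment $Y\cup X$ reversed.

The following facts hold in every completion of either profile.
\begin{enumerate}
\item[(i)] $c$ beats every other candidate except $d$; $d$ beats $c$; all of
$\hat X$ beats $d$; $A$ beats $b$; and $b$ beats all of $\hat Y$.
\item[(ii)] If $x$ and $y$ are complementary, then $y$ beats $x$.
\item[(iii)] Agent $a_1$ decides the comparison between $o$ and $\hat o$.
\end{enumerate}
Indeed, each comparison in (i) is declared by at least two of $a_1,a_2,a_3$
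and by all their replacements in $P_5$. The one in (ii) is declared by $a_1$
and $a_3$, and in $P_5$ also by one completion of $a_2$. In (iii) the other
agents are evenly divided.

We show, for both profiles, that some completion has a dominant set omitting
$A$ iff the formula is satisfiable.

($\Rightarrow$) Let $S$ be such a set and $T=\Omega\setminus S$. Whatever is
beaten by a member of $T$ is in $T$. By (i), $b\in T$ and $\hat Y\subseteq T$.
If $c$ were in $T$, then (i) would give $T=\Omega$. Hence $c\in S$, and so
$d\in S$ and $\hat X\subseteq S$.

Suppose that a positive clause lies in $T$. For each of its occurrences $x$,
the partner $\hat x$ beats $x$. By (iii), $a_1$ has
$\hat x>x>\widehat{\sigma(x)}$, and these comparisons form a cycle. Similarly,
a negative clause in $S$ would give the cyclic comparisons
$\widehat{\sigma(y)}>y>\hat y$. So every positive clause meets $S$ and every
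negative clause meets $T$. Make a variable true iff it has a positive
occurrence in $S$. This satisfies the positive clauses. By (ii), the variable
of any $y\in Y\cap T$ is false, so the negative clauses are satisfied too.

($\Leftarrow$) Fix a satisfying assignment. Let $X_1\subseteq X$ and
$Y_1\subseteq Y$ contain the occurrences whose \emph{variable} is true, and
let $X_0$ and $Y_0$ contain the others. Choose total orders $\lambda$ on
$\hat X\cup X_0$ and $\mu$ on $\hat Y\cup Y_1$ such that
\[
\hat x>x>\widehat{\sigma(x)}\ \text{ in }\lambda\quad(x\in X_0),\qquad
\widehat{\sigma(y)}>y>\hat y\ \text{ in }\mu\quad(y\in Y_1).
\]
These exist because the requirements from a satisfied clause form a proper
subgraph of a directed cycle of length six. Write $\lambda^r$ and $\mu^r$ for
the reversed orders. Then
\[
\mu>X_1>Y_0>\lambda\qquad\text{and}\qquad X_1>\lambda^r>\mu^r>Y_0
\]
extend $Q_1$ and $Q_2$, respectively. Here we use that a complementary pair
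lies in $X_1\times Y_1$ or in $X_0\times Y_0$. Use the first order to complete
$a_1$ and, in $P_3$, the second to complete $a_2$. Put
\[
S=\{c,d\}\cup\hat X\cup X_1\cup Y_1,\qquad
T=\{A,b\}\cup\hat Y\cup X_0\cup Y_0.
\]
We check that each $s\in S$ beats each $t\in T$. If one of them is outside
$K$, then $a_2$, $a_3$ and all their replacements prefer $s$. For
$s,t\in K$, the following agents prefer $s$ in $P_3$:
\begin{center}
\begin{tabular}{c|ccc}
 & $t\in X_0$ & $t\in Y_0$ & $t\in\hat Y$\\ \hline
$s\in X_1$ & $a_1,a_2$ & $a_1,a_2$ & $a_2,a_3$\\
$s\in Y_1$ & $a_1,a_3$ & $a_1,a_2$ & $a_3$ and one of $a_1,a_2$\\
$s\in\hat X$ & $a_3$ and one of $a_1,a_2$ & $a_2,a_3$ & $a_2,a_3$
\end{tabular}
\end{center}
Now take $s,t\in K$ in $P_5$. If both are occurrences, the four complete votes
are evenly divided and $a_1$ prefers $s$. Otherwise both versions of $a_3$
prefer $s$. A third vote for $s$ comes from $a_1$ if $s$ and $t$ are partners,
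and from one completion of $a_2$ if they are not. So $S$ is dominant in both
profiles.
\end{proof}

This leaves the case of three agents and one incomplete vote, where WP is
already hard. We now show that SP is easy in this case.

Let $a_1$ and $a_2$ have complete votes, and let $Q$ be the vote of $a_3$. For
$j=1,2$, let $p_j(v)\in\{1,\dots,m\}$ be the position of $v$ in the vote of
$a_j$, counted from the bottom. A pair $(s,t)$ is \emph{critical} if $a_1$ and
$a_2$ have $s>t$ while $Q$ has $t>s$. Its first and second \emph{intervals} are
$[p_1(t),p_1(s)]$ and $[p_2(t),p_2(s)]$. Two critical pairs are \emph{apart}
if their first intervals are disjoint and their second intervals are
disjoint. A set $S$ \emph{cuts} $(s,t)$ if $s\in S$ and $t\notin S$.

\begin{lemma}\label{cut}
Let $P$ be a $(3,1)$-profile, $S$ a nonempty set of candidates, and
$T=\Omega\setminus S$. Then $S$ is dominant in some completion iff
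\begin{enumerate}
\item[(a)] $M(P)$ has no edge from $T$ to $S$, and
\item[(b)] no two critical pairs cut by $S$ are apart.
\end{enumerate}
\end{lemma}

\begin{proof}
($\Rightarrow$) Condition (a) is immediate. Suppose that $S$ cuts critical
pairs $(s,t)$ and $(s',t')$ that are apart, where $a_1$ has $s>t>s'>t'$. As
$s'$ beats $t$ in the completion, both $a_2$ and $a_3$ have $s'>t$. The second
intervals are disjoint, so $a_2$ has $s'>t'>s>t$. As $s$ beats $t'$, agent
$a_3$ has $s>t'$. Thus $a_3$ has the cycle $s'>t>s>t'>s'$, a contradiction.

($\Leftarrow$) Let $E$ be the set of pairs $(s,t)\in S\times T$ on which $a_1$
and $a_2$ disagree. By (a), both prefer $s$ in every other pair of
$S\times T$. It suffices to show that $Q\cup E$ is acyclic, since any total
order extending it makes $S$ dominant.

Suppose it has a cycle. As $Q$ is transitive and two pairs of $E$ cannot be
consecutive, there are $(s_i,t_i)\in E$, indexed modulo some $k\ge1$, with
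$t_i>s_{i+1}$ in $Q$. Take $k$ minimal. By (a), each $(s_{i+1},t_i)$ is
critical. In particular it is not in $E$, so $k\ge2$. For $i\ne j$ we have
$(s_i,t_j)\notin E$, since this pair would shorten the cycle. Hence $a_1$ and
$a_2$ both have $s_i>t_j$.

For each $i$, one of $a_1,a_2$ has $t_i>s_i$. One agent cannot do so for two
indices $i\ne j$, because it would have $t_i>s_i>t_j>s_j>t_i$. So $k=2$, one
agent has $s_2>t_1>s_1>t_2$, and the other has $s_1>t_2>s_2>t_1$. The critical
pairs $(s_2,t_1)$ and $(s_1,t_2)$ are then apart, contrary to (b).
\end{proof}

Condition (b) involves four candidates at a time. We reduce this to two with
a result of Gy\'arf\'as and Lehel \cite{gl}, whose short proof we include. Say
that $(\alpha,\beta)$ \emph{pierces} a critical pair if $\alpha$ is in its
first interval or $\beta$ is in its second.

\begin{lemma}[\cite{gl}]\label{pierce}
If no two members of a family of critical pairs are apart, then some
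$(\alpha,\beta)\in\{1,\dots,m\}^2$ pierces all of them.
\end{lemma}

\begin{proof}
Call two members a \emph{couple} if their second intervals are disjoint.
Their first intervals then meet, and we call the union the \emph{span} of the
couple. Suppose that two couples have disjoint spans. Then both second
intervals of one couple meet both second intervals of the other. So they both
cover the gap between the latter two, although they are disjoint. Hence the
spans pairwise meet and, being intervals, have a common point $\alpha$. The
members whose first interval misses $\alpha$ include no couple. Their second
intervals therefore have a common point $\beta$. (For an empty collection of
intervals, choose any point.)
\end{proof}

\begin{theorem}\label{easy}
SP is polynomial for $(3,1)$-profiles.
\end{theorem}

\begin{proof}
We look for a nonempty $S$ that omits $A$ and satisfies (a) and (b). For every
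candidate $c\neq A$, all $\alpha,\beta\in\{1,\dots,m\}$ and all
$\gamma,\delta\in\{1,\dots,m+1\}$, define
\begin{align*}
S_0&=\{c\}\cup\{v:p_1(v)\ge\alpha,\ p_2(v)\ge\gamma\}
          \cup\{v:p_2(v)\ge\beta,\ p_1(v)\ge\delta\},\\
T_0&=\{A\}\cup\{v:p_1(v)\le\alpha,\ p_2(v)<\gamma\}
          \cup\{v:p_2(v)\le\beta,\ p_1(v)<\delta\}.
\end{align*}
Take a Boolean variable $z_v$, meaning $v\in S$, for each candidate. Form the
following clauses:
\begin{enumerate}
\item $z_v$ for $v\in S_0$, and $\neg z_v$ for $v\in T_0$;
\item $\neg z_s\vee z_t$ for each edge $t\to s$ of $M(P)$;
\item $\neg z_s\vee z_t$ for each critical pair $(s,t)$ not pierced by
$(\alpha,\beta)$;
\item $\neg z_s\vee z_t\vee\neg z_{s'}\vee z_{t'}$ for any two pierced
critical pairs $(s,t)$ and $(s',t')$ that are apart.
\end{enumerate}
A solution of any of these formulas gives a set $S$ as required.

Conversely, let $S$ be as required. Choose $c\in S$. By Lemma~\ref{pierce},
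choose $(\alpha,\beta)$ piercing all critical pairs cut by $S$. Let
\[
\gamma=\min\{p_2(w):w\in S,\ p_1(w)\le\alpha\},\qquad
\delta=\min\{p_1(w):w\in S,\ p_2(w)\le\beta\},
\]
where an empty minimum is $m+1$. Then $T_0$ is disjoint from $S$. Each
$v\in S_0\setminus\{c\}$ is at least as high, in both complete votes, as some
$w\in S$ attaining one of the minima. So $v=w$ or $v$ beats $w$, and $v\in S$
by (a). Thus $S$ satisfies the clauses of type 1. It satisfies the others by
(a), by the choice of $(\alpha,\beta)$, and by (b).

It remains to solve the formulas. We claim that every pierced critical pair
$(s,t)$ has $s\in S_0$ or $t\in T_0$. By symmetry, assume
$p_1(t)\le\alpha\le p_1(s)$. If $p_2(t)<\gamma$, then $t\in T_0$. Otherwise
$p_2(s)>p_2(t)\ge\gamma$, so $s\in S_0$. After substituting the values forced
by the clauses of type 1, each clause of type 4 therefore has at most two
literals. We are left with $O(m^5)$ instances of 2SAT, each of polynomial size.
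\end{proof}

\subsection{Weighted profiles}

With weighted votes, three candidates make WP hard \cite{prvw}. For SP the
threshold is five.

\begin{theorem}\label{weighted}
For weighted profiles with arbitrarily many agents, SP is polynomial if
$m\le4$ and coNP-complete for every fixed $m\ge5$.
\end{theorem}

\begin{proof}
A dominant set of size two contains one of size one. So for $2\le m\le4$, we
have $A\notin SP(P)$ iff, in some completion, some $c\ne A$ beats all others
or all others beat $A$. To test the first condition for $c$, complete each
vote with $c$ above every candidate not declared better than $c$. To test the
second, put $A$ below every candidate not declared worse than $A$. The case
$m=1$ is trivial.

For $m\ge5$ we reduce from partitioning positive integers $k_i$ of sum $2k$
into two parts of sum $k$ \cite{gj}. Name five candidates $A,B,C,D,E$. For
each $i$, an agent of weight $2k_i$ casts the vote of Example~\ref{ex}. One
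complete vote of weight $1$ begins with $C>D>E>A>B$. We force the edges
\[
C\to D\to E\to C,\quad A\to B,\quad C\to A,\quad D\to B,\quad
E\to A,\quad E\to B,
\]
and all edges from these five candidates to the others. To force $v\to w$ we
add, following McGarvey \cite{mcg}, the votes $v>w>L$ and $L^r>v>w$, where $L$
orders the other candidates. Each has weight $2k+1$. They add $4k+2$ to the
margin of $v$ over $w$ and cancel on all other pairs.

The only set omitting $A$ that can be dominant is $\{C,D,E\}$. It is dominant
iff $C$ beats $B$ and $D$ beats $A$. Each of these holds iff it is supported
by incomplete votes of weight at least $2k$, out of $4k$. Each such vote can
support either one but not both. So $A\notin SP(P)$ iff a partition exists.
\end{proof}

\section{Fair possible winners}

We now turn to balanced agendas. We first encode a formula as a labelling
problem. We then construct three votes for which the labels are the ranks in a
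spanning binomial tree.

\subsection{A labelling problem}

Given a 3CNF formula with universal and existential variables, it is
$\Pi_2^p$-complete to decide whether every assignment to the universal
variables extends to a satisfying assignment \cite{stock,wrath}. With no
universal variables the problem is NP-complete. We may assume that each clause
has three distinct literals, since a shorter clause $C$ can be replaced by
$C\vee z$ and $C\vee\neg z$ for a new existential variable $z$.

Add two new existential variables to each clause, and require that
\emph{exactly three} of its five literals be true. The new variables can meet
this requirement iff the original clause is true. So both hardness results
hold for systems of such \emph{constraints}. Fix a system with $\nu$ variables
and $k\geq1$ constraints, indexed by $j\in\mathbb Z_k$. Note that $\nu\ge4$.

For each of the $2\nu$ literals $\ell$ and each $j\in\mathbb Z_k$, create a
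\emph{triple} of \emph{items} $f(\ell,j)$, $g(\ell,j)$, $o(\ell,j)$. There are
$N=2\nu k$ triples. We also partition the items into \emph{groups}, each with a
multiset called its \emph{demand}. Below, $x$ ranges over the variables and $j$
over $\mathbb Z_k$.
\begin{center}
\begin{tabular}{l|l}
group & demand\\ \hline
$\{f(x,j),\,f(\neg x,j)\}$ & $0,2$\\
$\{g(\neg x,j),\,g(x,j+1)\}$ & $1,2$\\
$\{o(\ell,j):\ell\text{ is in constraint }j\}$ & $0,0,1,1,1$\\
one group of all remaining items & $(\nu-2)k$ zeros and $(\nu-3)k$ ones
\end{tabular}
\end{center}
Altogether the demands contain $N$ copies of each of $0$, $1$ and $2$. A
labelling of the items is \emph{valid} if every triple receives the labels
$0,1,2$ in some order and every group receives its demand.

\begin{lemma}\label{label}
The valid labellings are exactly those obtained from a satisfying assignment
by giving $(f(\ell,j),g(\ell,j),o(\ell,j))$ the labels $(0,2,1)$ if $\ell$ is
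true and $(2,1,0)$ if $\ell$ is false.
\end{lemma}

\begin{proof}
The demands restrict $f$-items to $\{0,2\}$, $g$-items to $\{1,2\}$ and
$o$-items to $\{0,1\}$. So each triple has one of the two stated patterns. The
first two kinds of group receive their demands iff the pattern of
$(\neg x,j)$ always differs from those of $(x,j)$ and $(x,j+1)$. This says that
the patterns come from an assignment. The third kind receive their demands iff
this assignment is satisfying. In that case the last group also receives its
demand, since exactly $\nu k$ of the $2\nu k$ $o$-items have label $1$.
\end{proof}

\subsection{Hardness for three agents}

\begin{theorem}\label{fair}
\begin{enumerate}
\item Given three complete unweighted votes, it is NP-complete to decide
whether a given candidate wins in some balanced agenda.
\item FSP is $\Pi_2^p$-complete for $(3,1)$-profiles, even if the incomplete
vote leaves each candidate incomparable to at most two others.
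\end{enumerate}
Both statements hold when the number of candidates is a power of two.
\end{theorem}

\begin{proof}
We give one reduction for both statements, starting from the system of
constraints above.

\medskip\noindent\emph{The candidates.}
Let $q=\lceil\log_2N\rceil$, $h=2q+4$ and $e=q+1$. The candidates are the
$2^h\le64N^2$ nodes of $B_h$, and $A$ is the root. The \emph{layer} $V_i$ is
the set of nodes of depth $i$; it is empty if $i<0$ or $i>h$.

The layer $V_e$ has $\binom{2q}{q}\ge N$ nodes of rank $3$. Select $N$ of them,
one for each triple, and identify the three children of each with the items of
its triple. The items form a set $U\subseteq V_{e+1}$. Let
$W\subseteq V_{e+2}$ be the set of their children and $Z\subseteq V_{e+3}$ the
set of their grandchildren. They have no other descendants, and $|W|=3N$ and
$|Z|=N$. We can therefore partition $W$ into sets $W_G$ and $Z$ into possibly
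empty sets $Z_G$, one for each group $G$, so that
\begin{equation}\label{sizes}
|W_G|=\text{the sum of the demand of }G,\qquad
|Z_G|=\text{the number of twos in the demand of }G.
\end{equation}
These partitions need not respect the edges of $B_h$.

\medskip\noindent\emph{Three complete votes.}
We define two ordered rooted trees. The nodes of each are disjoint sets of
candidates, called \emph{cells}.
\begin{itemize}
\item The \emph{upper tree} is $B_h$ restricted to $V_0\cup\dots\cup V_{e+1}$,
with singleton cells. Children are ordered by decreasing rank in $B_h$.
\item The \emph{lower tree} covers $V_e\cup\dots\cup V_h$. Its root is the
cell $V_e$. The children of the root are the groups and the singletons $\{v\}$
for $v\in V_{e+1}\setminus U$. A group $G$ has the single child $W_G$, which
has the single child $Z_G$ if $Z_G\neq\emptyset$. Below each $\{v\}$ we keep
the subtree of $v$ in $B_h$, with singleton cells. Children are ordered
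arbitrarily.
\end{itemize}
The \emph{forward} traversal of a tree is its preorder. The \emph{backward}
traversal is its preorder after reversing every list of children. Both list
the members of a cell consecutively. One cell precedes another in both
traversals iff it is a proper ancestor of it.

For $-2\le i\le h$, let the \emph{slab} $D_i$ be
$V_i\cup V_{i+1}\cup V_{i+2}$. Order it by restricting a traversal of the upper
tree if $i<e$, and of the lower tree if $i\ge e$. Use the forward traversal if
$e-i$ is odd and the backward one otherwise. For $j=1,2,3$, the vote of $a_j$
lists the slabs $D_i$ with $i\equiv j\pmod 3$, in decreasing order of $i$.

Of two candidates in different layers, an agent can prefer the one in the layer
of smaller index only if one of its slabs contains both. Layers at distance
two or more share at most one slab. The layers $V_i$ and $V_{i+1}$ share
exactly $D_{i-1}$ and $D_i$, so $v\in V_i$ beats $w\in V_{i+1}$ iff $v$
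precedes $w$ in both of these. We obtain the following properties, where
$v\in V_i$ and $w\in V_{i+1}$.
\begin{enumerate}
\item[(E1)] No edge of the majority graph raises the layer index by more than
one.
\item[(E2)] If $i<e$, then $v$ beats $w$ iff $v$ is the parent of $w$ in $B_h$.
\item[(E3)] If $i=e$, then $v$ beats $w$ iff $v$ is the parent of $w$ in $B_h$
or precedes that parent in $D_{e-1}$.
\item[(E4)] If $i>e$, then $v$ beats $w$ iff the cell of $v$ is the parent of
the cell of $w$ in the lower tree.
\end{enumerate}
In (E2) and (E4), the two slabs use opposite traversals of the same tree. In
(E3), the slab $D_e$ puts all of $V_e$ first, so only $D_{e-1}$ matters.

\medskip\noindent\emph{The incomplete vote.}
For each universal variable $x$, call the group $G=\{f(x,0),f(\neg x,0)\}$
\emph{universal}, and write $W_G=\{w(x),w(\neg x)\}$. The four members of
$G\cup W_G$ form a consecutive block in $D_e$. The agent who lists $D_e$
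withdraws all comparisons inside this block except
\[
f(x,0)>w(x)\qquad\text{and}\qquad f(\neg x,0)>w(\neg x).
\]
This gives a $(3,1)$-profile $P$ of the form stated in the theorem. It is
complete if there are no universal variables.

A completion of $P$ orders each block independently. The other two agents
disagree on every pair in $G\times W_G$, so the completion decides these pairs.
Thus (E1)--(E4) hold in every completion, except that some edges from a
universal group $G$ to $W_G$ may be reversed. The first candidate in a
completed block belongs to $G$ and beats both members of $W_G$. We call it the
\emph{leader} of $G$.

\medskip\noindent\emph{Claim 1. Fix a completion. If some valid labelling
gives label $2$ to every leader, then the majority graph contains a spanning
copy of $B_h$ rooted at $A$.}

Keep the edges of $B_h$ that do not start in $U\cup W$. They are majority edges
by (E2)--(E4). For each group $G$, distribute $W_G$ among its items so that an
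item with label $r$ gets $r$ children. For each item with label $2$, attach a
member of $Z_G$ to one of its two children. By (\ref{sizes}), we can use each
member of $W_G$ and $Z_G$ exactly once. The new edges are majority edges by
(E4) and because, in a universal group, only the leader gets children. Each
selected node of $V_e$ is again the root of a copy of $B_3$, and the rest of
the tree is unchanged. This proves the claim.

\medskip\noindent\emph{Claim 2. Fix a completion. If $H$ is a spanning copy of
$B_h$ rooted at $A$ in the majority graph, then every edge of $H$ goes from a
layer to the next, and the ranks of the items in $H$ form a valid labelling.}

By (E1), each member of $V_i$ has depth at least $i$ in $H$. The sum of all
depths is the same in $H$ as in $B_h$, so each has depth exactly $i$. This
proves the first assertion.

By (E2), each candidate in $V_0\cup\dots\cup V_{e-1}$ has the same children in
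$H$ as in $B_h$. Hence the ranks of $V_e$ in $H$ arise from those in $B_h$ by
permuting ranks among siblings. List $V_e$ as $v_1,v_2,\dots$ in the order of
$D_{e-1}$. This slab uses the forward traversal of the upper tree, so siblings
are consecutive in the list and come in decreasing order of their rank in
$B_h$. It follows that, for every $t$,
\[
\sum_{i\le t}\operatorname{rank}_H(v_i)\le
\sum_{i\le t}\operatorname{rank}_{B_h}(v_i).
\]
By (E3), every child of $v_1,\dots,v_t$ in $B_h$ is a child of one of
$v_1,\dots,v_t$ in $H$. The inequality shows that these two sets of children
are equal. As this holds for every $t$, each $v_t$ has the same children in
both trees. In particular each triple is a full set of siblings in $H$, and so
has ranks $0,1,2$.

Now consider a group $G$. By (E4), its children in $H$ are exactly $W_G$, and
its grandchildren are exactly $Z_G$. An item of rank $2$ has one grandchild,
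and an item of rank $0$ or $1$ has none. So the ranks in $G$ sum to $|W_G|$,
and $|Z_G|$ of them equal $2$. A multiset over $\{0,1,2\}$ is determined by its
size, its sum and its number of twos. By (\ref{sizes}), $G$ receives its
demand. This proves the claim.

\medskip\noindent\emph{Correctness.}
Suppose that every assignment to the universal variables extends to a
satisfying one, and take any completion of $P$. For each leader $f(\ell,0)$,
make $\ell$ false. Extend this to a satisfying assignment. Its labelling in
Lemma~\ref{label} gives label $2$ to every leader. By Claim~1 and
Lemma~\ref{char}, $A$ wins in a balanced agenda. Hence $A\in FSP(P)$.

Conversely, suppose that $A\in FSP(P)$, and take any assignment to the
universal variables. For each false universal literal $\ell$, complete its
block as
\[
f(\ell,0)>w(\ell)>f(\neg\ell,0)>w(\neg\ell).
\]
Lemma~\ref{char} and Claim~2 give a tree whose ranks form a valid labelling.
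The item $f(\neg\ell,0)$ beats only one candidate in the next layer, so its
label is not $2$. Thus $f(\ell,0)$ has label $2$. By Lemma~\ref{label}, the
labelling comes from a satisfying assignment in which all these literals
$\ell$ are false. This assignment extends the given one.

This proves the second statement. The case without universal variables proves
the first.
\end{proof}

\section{The classification}

\begin{theorem}\label{main}
Let the number of candidates be part of the input.
\begin{enumerate}
\item For every fixed odd $n$ and every $0\le u\le n$, the complexity of WP,
SP, FWP and FSP on $(n,u)$-profiles is as shown in Table~\ref{tab}.
\item Fix any vector of weights with odd sum. If it has a dictator, all four
problems are polynomial. Otherwise WP and FWP are NP-complete and FSP is
$\Pi_2^p$-complete, even when only one prescribed pivotal agent may have an
incomplete vote.
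\end{enumerate}
\end{theorem}

\begin{proof}
The first row of the table follows from Lemma~\ref{pad}(3). For $u=0$ the weak
and strong notions coincide. So WP and SP are polynomial by Lemma~\ref{char},
and FSP is in NP. The remaining polynomial entry is Theorem~\ref{easy}. The
hardness entries follow from Theorems~\ref{wp}, \ref{sp} and~\ref{fair} by
Lemma~\ref{pad}(1). The second statement follows from Theorems~\ref{wp}
and~\ref{fair} by Lemma~\ref{pad}(2) and (3).
\end{proof}

\section{Related work}

The closest work is \cite{prvw} and the subsequent article of Lang et al.\
\cite{lang12}, where WP and SP appear as the possible and necessary winner
problems for the Schwartz rule. Their hardness results concern weighted votes.
The remark in \cite{prvw} that the unweighted problems are polynomial assumes
a bounded number of candidates, and our results show that this assumption is
needed unless P${}={}$NP. We are not aware of an earlier determination of the
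complexity of SP or FSP. The partitioning argument in Theorem~\ref{weighted}
follows the pattern of the reductions in these two papers.

Possible and necessary winners are due to Konczak and Lang \cite{kl}. Xia and
Conitzer \cite{xc} prove hardness for unweighted partial orders under many
rules, including voting trees, and Bredereck et al.\ \cite{bcnw} do so for the
amendment procedure. In those reductions the agenda is given and the number of
agents grows. If the missing edges of a majority graph may be oriented
independently, the analogues of WP and SP are polynomial
\cite{lang07,partial}. The hardness in Theorems~\ref{wp} and~\ref{sp} is thus
caused by the transitivity of one or two votes.

Finding a winning balanced agenda is also known as tournament fixing. It was
proved NP-complete by Aziz et al.\ \cite{fixing}. Liu et al.\ \cite{liu} show
that it stays hard when the candidates who beat $A$, and those beaten by $A$,
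each induce an acyclic graph. These results do not bound the number of agents.
Bachmeier et al.\ \cite{kmaj} study the hardness of several other voting
problems for a constant number of agents, and Peters \cite{peters} and
Madarasi \cite{madarasi} recently reached three agents for the Kemeny rule.
Theorem~\ref{fair} reaches three for tournament fixing, with a proof that does
not use the earlier hardness of that problem.

Several of our tools are classical. Theorem~\ref{wp} adapts the encoding of
satisfiability by paths avoiding forbidden pairs \cite{gmo}. Our labelling
problem is a form of timetabling \cite{eis}, and its cycles of triples follow
the truth-setting component for three-dimensional matching \cite{gj}. The use
of two opposite traversals is the standard representation of a tree as an
order of dimension at most two, in the sense of Dushnik and Miller \cite{dm}.
Such orders are used to build majority graphs in \cite{kmaj}.

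\section{Conclusions}

We have classified the four possible winner problems of sequential majority
voting for every odd number of unweighted agents. With an unbounded number of
candidates and just three agents, it is
\begin{itemize}
\item NP-complete to decide whether a candidate can still win, even if only
one vote is incomplete;
\item coNP-complete to decide whether the chair will be able to make a
candidate win however elicitation ends, but polynomial once two votes are
complete;
\item $\Pi_2^p$-complete to decide the same question for balanced agendas, even
if only one vote is incomplete, and NP-complete when all votes are complete.
\end{itemize}
We have not treated even numbers of agents, where a rule for ties must be
chosen. Our reductions also rely on agents being free to report general
partial orders. It would be useful to know which of the results persist for
truncated ballots.

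\begin{thebibliography}{99}\small

\bibitem{partial} H. Aziz, M. Brill, F. Fischer, P. Harrenstein, J. Lang, and
H. G. Seedig. Possible and necessary winners of partial tournaments.
\emph{J. Artificial Intelligence Research} 54:493--534, 2015.

\bibitem{fixing} H. Aziz, S. Gaspers, S. Mackenzie, N. Mattei, P. Stursberg,
and T. Walsh. Fixing a balanced knockout tournament. In \emph{Proc.\ AAAI},
2014.

\bibitem{kmaj} G. Bachmeier, F. Brandt, C. Geist, P. Harrenstein, K. Kardel,
D. Peters, and H. G. Seedig. $k$-Majority digraphs and the hardness of voting
with a constant number of voters. \emph{J. Computer and System Sciences}
105:130--157, 2019.

\bibitem{bcnw} R. Bredereck, J. Chen, R. Niedermeier, and T. Walsh.
Parliamentary voting procedures: Agenda control, manipulation, and
uncertainty. arXiv:1509.02424, 2015.

\bibitem{dm} B. Dushnik and E. W. Miller. Partially ordered sets.
\emph{American J. Mathematics} 63, 1941.

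\bibitem{eis} S. Even, A. Itai, and A. Shamir. On the complexity of timetable
and multicommodity flow problems. \emph{SIAM J. Computing} 5, 1976.

\bibitem{gmo} H. N. Gabow, S. N. Maheshwari, and L. J. Osterweil. On two
problems in the generation of program test paths. \emph{IEEE Trans.\ Software
Engineering} 2, 1976.

\bibitem{gj} M. R. Garey and D. S. Johnson. \emph{Computers and
Intractability}. Freeman, 1979.

\bibitem{gl} A. Gy\'arf\'as and J. Lehel. A Helly-type problem in trees. In
\emph{Combinatorial Theory and its Applications}. North-Holland, 1970.

\bibitem{kl} K. Konczak and J. Lang. Voting procedures with incomplete
preferences. In \emph{Proc.\ IJCAI Workshop on Advances in Preference
Handling}, 2005.

\bibitem{lang12} J. Lang, M. S. Pini, F. Rossi, D. Salvagnin, K. B. Venable,
and T. Walsh. Winner determination in voting trees with incomplete preferences
and weighted votes. \emph{Autonomous Agents and Multi-Agent Systems}
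25(1):130--157, 2012.

\bibitem{lang07} J. Lang, M. S. Pini, F. Rossi, K. B. Venable, and T. Walsh.
Winner determination in sequential majority voting. In \emph{Proc.\ IJCAI},
2007.

\bibitem{liu} Y. Liu, J. Peng, Z. Wang, and M. Xiao. The role of degrees and
acyclic neighborhoods in the complexity of tournament fixing.
arXiv:2602.13422, 2026.

\bibitem{madarasi} P. Madarasi. The complexity of Kemeny aggregation with
three rankings. arXiv:2607.28588, 2026.

\bibitem{mcg} D. C. McGarvey. A theorem on the construction of voting
paradoxes. \emph{Econometrica} 21, 1953.

\bibitem{miller} N. R. Miller. Graph-theoretical approaches to the theory of
voting. \emph{American J. Political Science} 21, 1977.

\bibitem{peters} D. Peters. Kemeny rank aggregation is NP-hard for three
voters. arXiv:2607.25540, 2026.

\bibitem{prvw} M. S. Pini, F. Rossi, K. B. Venable, and T. Walsh. Dealing with
incomplete agents' preferences and an uncertain agenda in group decision
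making via sequential majority voting. arXiv:0909.4441, 2009.

\bibitem{stock} L. J. Stockmeyer. The polynomial-time hierarchy.
\emph{Theoretical Computer Science} 3, 1976.

\bibitem{vw} V. Vassilevska Williams. Fixing a tournament. In
\emph{Proc.\ AAAI}, 2010.

\bibitem{wrath} C. Wrathall. Complete sets and the polynomial-time hierarchy.
\emph{Theoretical Computer Science} 3, 1976.

\bibitem{xc} L. Xia and V. Conitzer. Determining possible and necessary
winners under common voting rules given partial orders. \emph{J. Artificial
Intelligence Research} 41, 2011.

\end{thebibliography}

\end{document}
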